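# A Magician for Every Resource Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study programs that decide on each applicant upon arrival, satisfy an arbitrary downward-closed resource constraint on every realization, and give all eligible applicants one treatment probability in every fixed arrival order. Applicants are independent, and their number and covariate distribution in each observable environment are known. Suppose that a lottery held after all applications arrive would treat every eligible applicant with probability at least $\lambda$. When an applicant's environment determines the resources she needs, our *lottery magician* attains on arrival the common probability $\gamma$ that solves $\gamma(1+\log(1/\gamma))=\lambda$, whatever the number of applicants or resources. This curve is exactly optimal in the worst case, even among rules that know the order. When needs also vary with covariates over a finite set, at least half of this probability is attained. No positive guarantee of this kind holds relative to the best batch rule. The magician's probability enters empirical welfare maximization as a known multiplier, which preserves the inverse-square-root regret rate for finite policy classes.

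**Keywords:** treatment choice; multiple resource constraints; arrival neutrality; random serial dictatorship; online contention resolution.

## 1 Introduction

A training program usually has several things to run out of. It has a budget, its courses differ in cost, each facility has a limited number of seats, and opening a facility is itself expensive. If the program can collect all applications first, a lottery handles these restrictions together: put the eligible applicants in random order and admit each one who still fits. Many programs must instead answer each applicant when she arrives. First-come-first-served then replaces the random order by the order of arrival, to the disadvantage of those who come late.

Ikegami (2026) addresses this problem for a program with $k$ identical slots. That paper requires *arrival neutrality*, a treatment probability common to all eligible applicants and all arrival orders, and obtains it from the conservative magician of Alaei (2014). It ends by asking what can be done when costs differ and several constraints apply together. There are two obstacles. The conservative magician ranks histories by the number of slots used, and several resources admit no such ranking. Expected resource use also ceases to be a reliable guide. Under a general constraint, a plan that is feasible on average may permit a common probability of order only $n^{-1/2}$ among $n$ applicants (Aminian et al., 2026).

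We show that the lottery the program would have held is a reliable guide under every downward-closed constraint. We assume independent applicants, with known counts and covariate distributions in each environment, and an order that is fixed but unknown. Suppose first that environments determine resource needs. Let $a_i(t)$ be the probability that the lottery admits applicant $i$ when she is eligible and draws ticket $t\in[0,1]$. For any distribution $w$ on $[0,1]$, we construct a sequential rule that treats her, when eligible, with probability exactly
$$
\int_0^1 t\,a_i(t)\,w(dt)
$$
in every arrival order. We then prove that these formulas exhaust what the curves $a_i$ can guarantee. In particular, if the lottery gives everyone probability at least $\lambda$, the best common probability that can be guaranteed on arrival is the solution $\Gamma(\lambda)$ of
$$
\Gamma\left(1+\log\frac1\Gamma\right)=\lambda .
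$$
This equation involves neither the size of the program nor the number or shape of its constraints.

Section 2 describes the planning problem. Section 3 constructs the magician (Theorem 1) and proves its worst-case optimality (Theorem 2). It also shows that the choice of benchmark matters. The best batch rule, and even the best sequential rule for a random order, can treat almost everyone while every rule for one fixed order nearly excludes someone.

Section 4 applies these results to eligibility rules and determines the worst-case welfare cost of deciding on arrival. It also lets needs depend on covariates, at the cost of a factor of at most two in the guarantee. Section 5 learns eligibility from experimental data.

**Related literature.** We build on statistical treatment choice (Manski, 2004; Kitagawa and Tetenov, 2018), including its study under expected budgets (Sun, 2026). The planning problem and the adjusted learning objective are those of Ikegami (2026). Our contribution concerns implementation, and our statistical argument is standard.

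The lottery is random serial dictatorship (Abdulkadiroğlu and Sönmez, 1998) with a single treatment. In the language of contention resolution, it is the greedy random-order scheme, and we convert it into a scheme for adversarial order. These two models are due to Adamczyk and Włodarczyk (2018) and Feldman et al. (2021), respectively. Most known guarantees concern particular constraints, including slots and knapsacks (Alaei, 2014; Jiang et al., 2025) and bundles of bounded size (Ma et al., 2024; Aminian et al., 2026). The greedy schemes of Feldman et al. (2021) are analyzed through the event that an applicant fits with *every* feasible subset of the other active applicants. We need her to fit only with the subset chosen by the lottery. To our knowledge, no earlier conversion for arbitrary constraints has a loss independent of the size of the problem.

Three ingredients have close precedents. Aminian et al. (2026) start from a simulated allocation and replace its coordinates while preserving its distribution. Their method requires bounds on conditional inclusion probabilities that a lottery's outcome need not satisfy. For matroids, Abdi et al. (2026) update a stored sample only when the greedy solution is unchanged on the elements already processed. Our update is of the same type as these two. Finally, the scalar optimization behind $\Gamma$ is familiar from monopoly pricing with a known mean valuation (Roesler and Szentes, 2017; Carrasco et al., 2018). The new results are the exact link to lottery probabilities under every downward-closed constraint and the proof that no online rule can guarantee more from them.

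## 2 Setting

### 2.1 Applicants and resources

Applicant $i\in\{1,\dots,n\}$ comes from an observed environment $s_i\in\{1,\dots,S\}$. She has covariates $X_i$ and potential outcomes $Y_i(0),Y_i(1)\in[0,1]$.

**Assumption 1 (Arrivals).** (i) The number $c_s$ of applicants from each environment is known. Their order $\sigma=(s_1,\dots,s_n)$ is unknown and is fixed in advance. (ii) Applicants are independent, and $(X_i,Y_i(0),Y_i(1))$ has distribution $P_{s_i}$. (iii) The covariate marginal of every $P_s$ is known.

Each applicant has a *need* $\rho_{s_i}(X_i)$ in a finite set $\mathcal R$, where the functions $\rho_s$ are known. A need may record a facility, a course, and a cost. A *resource constraint* is a nonempty downward-closed set $\mathcal K\subseteq\mathbb N_0^{\mathcal R}$. An allocation is feasible if the vector counting the treated applicants of each need lies in $\mathcal K$. Downward closure means that withdrawing a treatment never destroys feasibility. Any combination of budgets, facility limits, setup costs, and incompatibilities is allowed.

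We say that *environments determine needs* if every $\rho_s$ is constant. Because $S$ may equal $n$, this case allows every applicant her own cost vector.

### 2.2 The planning problem

An eligibility rule $h=(h_s)$ makes applicant $i$ eligible when $h_{s_i}(X_i)=1$. The planner chooses from a finite class $\mathcal H$ that contains the empty rule. An *implementation* of $h$ makes an irrevocable decision $A_i\in\{0,1\}$ at each arrival, using the environments and covariates seen so far and independent randomization. It treats only eligible applicants and is feasible on every realization.

**Definition 1 (Ikegami, 2026).** An implementation is *arrival-neutral at level* $\gamma$ if $\mathbb P(A_i=1\mid X_i=x;\sigma)=\gamma$ for every order $\sigma$, every position $i$, and almost every eligible $x$.

Welfare is $\mathbb E\sum_iA_i\{Y_i(1)-Y_i(0)\}$. Write
$$
\mu_s(h)=\mathbb E_{P_s}[h_s(X)\{Y(1)-Y(0)\}],\qquad J(h)=\sum_sc_s\mu_s(h).
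$$
Given $X_i$, the decision $A_i$ is independent of applicant $i$'s potential outcomes. An implementation that is neutral at level $\gamma$ therefore has welfare $\gamma J(h)$ in every order. Let $V^{\mathrm{AN}}$ be the supremum of this product over $h\in\mathcal H$ and its arrival-neutral implementations.

## 3 The magician

We first work with boxes, as in Alaei (2014). An *instance* consists of a finite set of boxes, labels $x_i\in(0,1]$, and a nonempty downward-closed family $\mathcal F$ of sets of boxes. Box $i$ is *active*, written $Z_i=1$, with probability $x_i$, independently of the others.

An *online strategy* knows the instance and meets the boxes in a fixed order. At box $i$ it irrevocably chooses $A_i\le Z_i$, possibly at random, and it keeps the selected set in $\mathcal F$. The *selection probability* of box $i$ is $\mathbb P(A_i=1\mid Z_i=1)$. Appendix A contains the proofs for this section.

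### 3.1 The lottery magician

Let $R$ be a set of boxes with distinct tickets in $[0,1]$. The *lottery* examines them in increasing order of ticket and admits each one that can feasibly join those already admitted. Write $C(R)$ for the admitted set.

Give all boxes independent uniform tickets. Let $R_t^{-i}$ contain the active boxes other than $i$ whose tickets are at most $t$. The *lottery curve* and *lottery probability* of box $i$ are
$$
a_i(t)=\mathbb P\{C(R_t^{-i})\cup\{i\}\in\mathcal F\},\qquad \lambda_i=\int_0^1a_i(t)\,dt. \tag{1}
$$
Thus $\lambda_i$ is the probability that the lottery admits box $i$ when it is active. The curve is a polynomial in $t$. It is nonincreasing because $C(R_t^{-i})$ grows with $t$.

The magician holds a simulated lottery before any box arrives. A real box takes the place of its simulated counterpart whenever it fits with all the other winners.

**Definition 2 (Lottery magician).** Fix a distribution $w$ on $[0,1]$ and draw a cutoff $t$ from it. Create a *file* that lists each box $i$ independently with probability $tx_i$, with a ticket uniform on $[0,t]$. When box $i$ arrives, let $W$ be the set admitted by the lottery from the current file with $i$ left out.

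1. If $W\cup\{i\}\notin\mathcal F$, skip the box and leave the file unchanged.
2. Otherwise erase any entry for $i$ and draw a new ticket uniformly from $[0,1]$. If the ticket is at most $t$, open the box. If the opened box is active, select it and list it with the new ticket.

Each arrival requires one run of the lottery, and $\mathcal F$ is used only through feasibility checks.

**Theorem 1 (Implementation under every constraint).** *For every instance, every $w$, and every fixed order, the lottery magician selects a feasible set, and box $i$ has selection probability exactly*
$$
\int_0^1t\,a_i(t)\,w(dt). \tag{2}
$$

The reason is that a box that fits with all the winners can be inserted anywhere in the lottery without changing another decision. The update therefore never displaces an earlier selection. It also preserves the distribution of the file, so every box faces the same lottery wherever it arrives.

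**Example 1 (A setup cost).** Each of two facilities has $c$ applicants, all eligible, and the budget can open only one facility. With $t=1$, the magician treats everyone with probability $(c-1)/(2c-1)$, which approaches the upper bound $1/2$. Compare first-come-first-served after a screening that retains each applicant with probability $t$. If one facility's applicants all come first, the others are treated with probability $t(1-t)^c\le1/(ec)$, however $t$ is chosen.

### 3.2 Optimality

Formula (2) discards every ticket above the cutoff and judges every remaining box as though it held the last ticket. The next theorem shows that neither loss can be avoided in general.

**Theorem 2 (Optimality given the lottery curves).** *Let $b_1,\dots,b_d:[0,1]\to[0,1]$ be nonincreasing, let $\eta>0$, and let $k\in\mathbb N$. There is an instance whose boxes are divided into $d$ kinds, together with an order and positive weights $v_i$ summing to one within each kind, with the following properties.*

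*(i) Every box $i$ of kind $j$ has $a_i(t)\ge b_j(t)-\eta$ for all $t\in[0,1]$.*

*(ii) All labels are at most $\eta$, and every set of at most $k$ boxes is feasible.*

*(iii) For every online strategy on this order, including one that knows the order, there is a distribution $w$ on $[0,1]$ such that*
$$
\sum_{i\text{ of kind }j}v_i\,\mathbb P(A_i=1\mid Z_i=1)\le\int_0^1t\,b_j(t)\,w(dt)+\eta\qquad(j=1,\dots,d).
$$

The same $w$ serves all kinds. Up to an arbitrarily small error in the curves and probabilities, any profile of guarantees based on lottery curves is therefore delivered by some lottery magician.

The constraint in Theorem 2 can be written with ordinary resources. For each minimal infeasible set $T$, introduce a resource of capacity $|T|-1$, of which each member of $T$ uses one unit. By (ii), all these capacities are at least $k$. Large capacities alone thus do not improve the guarantee.

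### 3.3 The guarantee curve

The function $\gamma\mapsto\gamma(1+\log(1/\gamma))$ increases continuously from $0$ to $1$ on $[0,1]$. Let $\Gamma$ be its inverse.

**Corollary 1 (Guarantee curve).** *If $\lambda_i\ge\lambda$ for every box, some lottery magician gives every box selection probability at least $\Gamma(\lambda)$ in every fixed order. No larger number can be guaranteed on all such instances, even by strategies that know the order.*

For $0<\lambda<1$, put $\gamma=\Gamma(\lambda)$ and let $w_\lambda$ have density $1/\{t\log(1/\gamma)\}$ on $[\gamma,1]$. Every integrable function $b\le1$ with $\int_0^1b\ge\lambda$ satisfies
$$
\int t\,b(t)\,w_\lambda(dt)=\frac{\int_\gamma^1b(t)\,dt}{\log(1/\gamma)}\ge\frac{\lambda-\gamma}{\log(1/\gamma)}=\gamma. \tag{3}
$$
The cutoff distribution can therefore be chosen from $\lambda$ alone. Some values of the curve are:

| $\lambda$ | 0.5 | 0.9 | 0.99 | 0.999 |
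|---|---|---|---|---|
| $\Gamma(\lambda)$ | 0.187 | 0.588 | 0.862 | 0.956 |

We have $1-\Gamma(\lambda)\sim\sqrt{2(1-\lambda)}$ as $\lambda\to1$ and $\Gamma(\lambda)\sim\lambda/\log(1/\lambda)$ as $\lambda\to0$. These are worst-case values. Example 1 shows that choosing $w$ from the full curves can do much better.

One might hope to replace the lottery by a better batch procedure and keep a guarantee of this form. That is impossible.

**Proposition 1 (Stronger benchmarks give no guarantee).** *For every $\eta>0$ there is an instance with the following properties. Under a uniformly random order, some online strategy gives every box selection probability at least $1-\eta$. Under one fixed order, every online strategy gives some box selection probability at most $\eta$.*

A batch rule can simulate a random order, so the same conclusion applies to the best batch rule.

## 4 Eligibility Choice and Implementation

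### 4.1 Implementing an eligibility rule

Fix $h$. Create $c_s$ boxes for environment $s$ and assign them in turn to its applicants. A *request* $e$ pairs a box with a need. Its probability $x_e$ is the probability that the applicant is eligible and has that need. Requests of probability zero are omitted, and a set of requests is feasible when its need counts lie in $\mathcal K$.

Define $a_e(t)$ as in (1), by running the lottery on the realized requests of the other boxes and testing whether $e$ fits. Let
$$
\lambda(h)=\min_e\int_0^1a_e(t)\,dt .
$$
This is the smallest chance that the batch lottery offers an eligible applicant.

When environments determine needs, each box has at most one request and Definition 2 applies directly. Otherwise the simulated and real applicants may have different needs, and Appendix B extends the update to cover this case. Let $g_e(t)$ be the probability that the magician with cutoff $t$ grants request $e$ when it is made. This probability does not depend on the order. Define
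$$
\gamma(h)=\max_w\min_e\int g_e(t)\,w(dt), \tag{4}
$$
with $\gamma(h)=\lambda(h)=1$ if there are no requests.

The implementation $M_h$ runs the magician with a maximizing $w$. It treats the holder of a granted request $e$ with probability $\gamma(h)/\int g_e\,dw$, where $0/0=0$. This last randomization does not affect the file.

**Theorem 3 (Arrival neutrality under arbitrary resource constraints).** *Under Assumption 1, for every resource constraint and every $h$, the rule $M_h$ is feasible on every realization and arrival-neutral at level $\gamma(h)$.*

*(i) If environments determine needs, then $\gamma(h)\ge\Gamma(\lambda(h))$.*

*(ii) For general needs, with $\lambda=\lambda(h)$ and $p=\max_sP_s\{h_s(X)=1\}$,*
$$
\gamma(h)\ge\max\left\{\frac{\Gamma(\lambda)}{1+p},\ \Gamma\big([\lambda-p(1-\lambda)]_+\big)\right\}.
$$

*(iii) For every $\lambda\in(0,1)$ and $\eta>0$, there is a program in which environments determine needs, some $h$ has $\lambda(h)\ge\lambda$ and $J(h)>0$, and every feasible online assignment has welfare at most $\{\Gamma(\lambda)+\eta\}J(h)$ along one fixed order. This holds even if the assignment knows the order and disregards both eligibility and neutrality.*

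The bound in (ii) is at least $\Gamma(\lambda)/2$ and tends to $\Gamma(\lambda)$ as $p\to0$. As $\lambda\to1$, its distance from one is asymptotically at most $\sqrt2$ times that of $\Gamma(\lambda)$.

### 4.2 Welfare and eligibility choice

A program that can wait can equalize its lottery probabilities by the same final randomization, and so obtain
$$
V^{\mathrm{lot}}=\max_{h\in\mathcal H}\lambda(h)J(h).
$$
Suppose that $V^{\mathrm{lot}}>0$, that environments determine needs, and that a maximizing rule has $\lambda(h)\ge\lambda>0$. Part (i) of Theorem 3 bounds the price of deciding on arrival:
$$
\frac{V^{\mathrm{lot}}}{V^{\mathrm{AN}}}\le\frac{\lambda}{\Gamma(\lambda)}=1+\log\frac1{\Gamma(\lambda)}. \tag{5}
$$
For $\lambda<1$, part (iii), with $\mathcal H$ consisting of $h$ and the empty rule, shows that (5) is sharp. Giving up neutrality would not reduce this worst-case price.

**Example 2 (Many units of each resource).** Suppose the constraint consists of additive resources with capacities at least $k\ge1$. Each need uses at most $L\ge1$ resources, in amounts between zero and one. If treating everyone eligible under $h$ respects every capacity in expectation, then
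$$
\gamma(h)\ge1-\sqrt{\frac{8\log(2Lk)}{k}}-\frac1k. \tag{6}
$$
An overall budget combined with any number of facility limits has $L=2$, so such a program retains nearly all of $J(h)$ when $k$ is large. Bound (6) has the classical concentration rate (Hajiaghayi et al., 2007). For unit demands, specialized schemes remove the factor $\log k$ (Alaei, 2014; Aminian et al., 2026). The lottery magician is optimal over all constraints taken together, and need not be optimal for a particular one.

## 5 Magician-Adjusted EWM

The multiplier (4) depends on covariate distributions and not on treatment effects. It can therefore replace the $k$-slot multiplier in the empirical welfare maximization (EWM) procedure of Ikegami (2026).

**Assumption 2 (Experimental data).** Independently of the deployment, the planner observes $N$ independent experimental subjects from each $P_s$. Their treatment $D$ is independent of the potential outcomes given $X$, with known propensity $\pi_s(X)\in[\underline\pi,1-\underline\pi]$ for some $\underline\pi>0$. The recorded outcome is $Y=Y(D)$.

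Let $\hat\mu_s(h)$ be the sample mean in environment $s$ of
$$
h_s(X)\left\{\frac{DY}{\pi_s(X)}-\frac{(1-D)Y}{1-\pi_s(X)}\right\},
$$
and put $\hat J(h)=\sum_sc_s\hat\mu_s(h)$. The planner chooses $\hat h\in\arg\max_{h\in\mathcal H}\gamma(h)\hat J(h)$ and deploys $M_{\hat h}$.

**Corollary 2 (Policy learning).** *Let Assumptions 1 and 2 hold, with $\mathcal H$ finite and fixed in advance. For every training sample, $M_{\hat h}$ satisfies the resource constraint on every realization and is arrival-neutral. For $\delta\in(0,1)$, with probability at least $1-\delta$ its welfare is at least*
$$
\max_{h\in\mathcal H}\gamma(h)J(h)-\frac{2n}{\underline\pi}\sqrt{\frac{2\log(2S|\mathcal H|/\delta)}{N}}.
$$
*If environments determine needs, the first term is at least $\max_{h\in\mathcal H}\Gamma(\lambda(h))J(h)$.*

The constraint affects which eligibility rule is best, but it does not enter the statistical error.

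## 6 Conclusion

When environments determine needs, a batch lottery under any downward-closed constraint tells a program what it can promise on arrival. Lottery probability $\lambda$ supports the arrival-neutral level $\Gamma(\lambda)$, and in the worst case nothing higher. The implementation requires no structure beyond a feasibility test, and it leaves the usual rate of policy learning intact.

Three questions remain. For needs that vary with covariates, we have bounded the worst-case curve but have not determined it. We have assumed known environment counts, whereas Ikegami (2026) permits a set of possible counts for the slot constraint. Finally, exact equalization uses the probabilities in (4), for which we give no efficient exact algorithm. Estimating them by simulation preserves feasibility and independence of the arrival order, but makes equality across environments and needs approximate.

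## A Proofs for Section 3

### A.1 The magician's update

**Lemma A.1 (No displacement).** *If $i\notin R$ and $C(R)\cup\{i\}\in\mathcal F$, then $C(R\cup\{i\})=C(R)\cup\{i\}$, whatever the ticket of $i$.*

*Proof.* The two lotteries agree before $i$ is examined. The boxes admitted by then belong to $C(R)$, so $i$ is admitted. Consider a later box $j$, and suppose inductively that all earlier decisions on $R$ agree. If $j\in C(R)$, admitting it gives a subset of $C(R)\cup\{i\}$, which is feasible. If $j\notin C(R)$, it did not fit without $i$, so it does not fit with $i$. ∎

*Proof of Theorem 1.* Condition on $t$.

*Feasibility.* We claim that the lottery on the current file always admits every box selected so far. Step 1 changes nothing. In step 2, Lemma A.1 shows that the admitted set is $W\cup\{i\}$ when $i$ is listed and $W$ when it is not. This holds both before and after the update. Earlier selections thus remain admitted, and a newly selected box is admitted as well. The claim and downward closure give feasibility.

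*Selection probabilities.* Suppose that, when box $i$ arrives, the file has its initial product distribution. The choice between steps 1 and 2 depends only on the other entries. Given these, step 1 leaves entry $i$ with its original distribution. Step 2 redraws it from that distribution, because $Z_i$ and the new ticket are independent of the file. By induction the file always has its initial distribution.

Hence $W$ is distributed as $C(R_t^{-i})$, and step 2 occurs with probability $a_i(t)$. The box is opened with probability $ta_i(t)$, independently of $Z_i$. Integrating over $t$ gives (2). ∎

### A.2 A layered instance

Both impossibility results use the following boxes. Fix integers $q\ge2$ and $Q\ge1$. Put $\varepsilon=1/q$ and $r=q^2$, so that $(1-\varepsilon)^r\le\varepsilon$. Let $m\ge Qq^6$ be a multiple of $q$.

There are $q$ *layers*. Layer $\ell$ has $K_\ell$ *groups*, where
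$$
K_q=q,\qquad K_\ell=qrQm\sum_{\ell'>\ell}K_{\ell'}\quad(\ell<q).
$$
A box in layer $\ell$ is specified by:

- a group $G$ in that layer;
- one of $Q$ *classes* $\kappa$;
- an ordered list of $r$ groups from each earlier layer, with repetition allowed;
- a copy number in $\{1,\dots,mq^2\}$.

The box *points to* the groups on its list. Its label is $\varepsilon^2$ divided by the number of possible lists in its layer. The first layer has a single, empty list. Boxes arrive in increasing order of layer.

The number $Z(G,\kappa)$ of active boxes of class $\kappa$ in group $G$ has mean $m$ and variance at most $m$. Therefore
$$
\mathbb E|Z(G,\kappa)-m|\le\sqrt m\le\varepsilon m. \tag{A.1}
$$
A group $G$ in layer $\ell$ appears on at most a fraction $r/K_\ell$ of the lists of any later layer, so
$$
\mathbb P(\text{some active box points to }G)\le\frac r{K_\ell}\sum_{\ell'>\ell}QmK_{\ell'}\le\varepsilon. \tag{A.2}
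$$

Thus a lottery rarely has to restrict a group on behalf of a box in a later layer. An online strategy, however, cannot tell which groups will be pointed to. The next lemma expresses this limitation.

Fix an online strategy. Suppose each group $G$ has a *height* $H(G)\ge0$ determined by the selections in its own and earlier layers. Put $y_0=0$, and let $y_\ell$ be the larger of $y_{\ell-1}$ and the $\varepsilon K_\ell$-th largest height in layer $\ell$. Call a box in layer $\ell$ *regular* if its group has height at most $y_\ell$ and the greatest height it points to is at least $y_{\ell-1}$. An empty maximum is zero.

**Lemma A.2 (Most active boxes are regular).** *In each layer $\ell$ and class $\kappa$, the expected number of active boxes that are not regular is at most $3\varepsilon mK_\ell$.*

*Proof.* Fewer than $\varepsilon K_\ell$ groups in layer $\ell$ have height above $y_\ell$. Together they contain at most $\varepsilon K_\ell m+\sum_G|Z(G,\kappa)-m|$ active boxes of class $\kappa$, where the sum runs over the whole layer. By (A.1), the expectation is at most $2\varepsilon mK_\ell$.

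The second condition is automatic if $y_{\ell-1}=0$. Otherwise, in some earlier layer, at least a fraction $\varepsilon$ of the groups have height at least $y_{\ell-1}$. At most a fraction $(1-\varepsilon)^r\le\varepsilon$ of the lists avoid all these groups. Earlier heights are independent of activity in layer $\ell$. Conditional on those heights, the expected number of active boxes of class $\kappa$ with such lists is at most $\varepsilon mK_\ell$. ∎

### A.3 Optimality and the guarantee curve

*Proof of Theorem 2.* Take $q\ge\max\{2,7/\eta\}$, $Q=dq$, and $m\ge kq$ in the construction above. Classes are pairs $(j,u)$, where $j$ is the kind and $u\in\mathbb Z/q\mathbb Z$.

*Step 1: the constraint.* For $u=1,\dots,q$, define the *tolerance*
$$
\tau_j(u)=\varepsilon+\sup\{t\in[0,1]:b_j(t)\ge u/q\},
$$
with $\sup\emptyset=0$, and extend it periodically in $u$. Let $f_j(y)$ be the fraction of residues $u$ with $\tau_j(u)\ge y$. Every $u\le qb_j(t)$ has $\tau_j(u)\ge t+\varepsilon$, so
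$$
f_j(t+\varepsilon)\ge b_j(t)-\varepsilon\qquad(0\le t\le1). \tag{A.3}
$$
If $2\varepsilon<y\le1$ and $\tau_j(u)\ge y$, monotonicity gives $b_j(y-2\varepsilon)\ge u/q$. Hence $f_j(y)\le b_j(y-2\varepsilon)$ for such $y$. Writing $y'=(y-2\varepsilon)_+$, we obtain
$$
yf_j(y)\le y'b_j(y')+2\varepsilon\qquad(0\le y\le1). \tag{A.4}
$$

For a set $T$ of boxes, let $T(G,\kappa)$ be its number of members in group $G$ and class $\kappa$. Define
$$
H_T(G)=\min\Big\{1,\ \max_\kappa T(G,\kappa)/m\Big\}.
$$
Declare $T$ feasible if there is a shift $\omega\in\mathbb Z/q\mathbb Z$ such that, for every $(j,u)$, each member of $T$ in class $(j,u)$ points only to groups $G$ with $H_T(G)\le\tau_j(u+\omega)$.

Heights are monotone in $T$, so this family is downward closed. A set of at most $k\le\varepsilon m$ boxes has all heights at most $\varepsilon$ and is feasible. Labels are at most $\varepsilon^2$. This proves (ii).

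*Step 2: the lottery curves.* Fix $t$ and a box $i$ of kind $j$ in group $G$. Let $O$ consist of the $q$ boxes obtained from $i$ by varying only $u$. Increasing $u$ by one in every box preserves labels and feasibility, since $\omega$ can be decreased by one. All members of $O$ therefore have the same lottery curve.

Let $\mathcal E$ be the event that:

- no member of $O$ is active;
- no active box points to $G$;
- each class of each group on the list of $i$ has at most $(t+\varepsilon)m$ active boxes with tickets at most $t$.

The first condition fails with probability at most $q\varepsilon^2=\varepsilon$. The second fails with probability at most $\varepsilon$, by (A.2). The third concerns at most $rqQ$ counts, each with mean $tm$ and variance at most $m$. By Chebyshev's inequality it fails with probability at most $rqQ/(\varepsilon^2m)\le\varepsilon$. Thus $\mathbb P(\mathcal E)\ge1-3\varepsilon$.

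On $\mathcal E$, the set $W=C(R_t^{-i'})$ is the same for all $i'\in O$. Choose a shift $\omega$ that makes $W$ feasible. Adding a member of $O$ changes only the height of $G$, to which no member of $W$ points. The groups on the added box's list have height at most $t+\varepsilon$. The enlarged set is therefore feasible whenever the added box has $\tau_j(u+\omega)\ge t+\varepsilon$. Averaging over $O$ and using (A.3) gives
$$
a_i(t)\ge\mathbb P(\mathcal E)f_j(t+\varepsilon)\ge b_j(t)-4\varepsilon .
$$
This proves (i).

*Step 3: online strategies.* Let $T$ be the set finally selected, and apply Lemma A.2 with $H=H_T$. Choose a shift $\omega$ that makes $T$ feasible. It may depend on the entire realization.

A regular selected box of class $(j,u)$ in layer $\ell$ must have $\tau_j(u+\omega)\ge y_{\ell-1}$. Whatever the value of $\omega$, exactly $qf_j(y_{\ell-1})$ residues satisfy this inequality. Moreover, a group of height at most $y_\ell$ has
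$$
T(G,\kappa)\le my_\ell+(Z(G,\kappa)-m)_+ .
$$

Let $\bar g_{j\ell}$ be the average selection probability among boxes of kind $j$ in layer $\ell$. Their labels are equal and sum to $qmK_\ell$. The expected number selected is therefore $qmK_\ell\,\bar g_{j\ell}$. The preceding observations, (A.1), and Lemma A.2 yield
$$
\bar g_{j\ell}\le\mathbb E[y_\ell f_j(y_{\ell-1})]+4\varepsilon .
$$
Put $t_\ell=(y_{\ell-1}-2\varepsilon)_+$. Since $f_j\le1$ and $y_\ell\ge y_{\ell-1}$, inequality (A.4) gives
$$
\bar g_{j\ell}\le\mathbb E[t_\ell b_j(t_\ell)]+\mathbb E[y_\ell-y_{\ell-1}]+6\varepsilon .
$$
The increments $y_\ell-y_{\ell-1}$ sum to at most one. Let $w$ be the average of the distributions of $t_1,\dots,t_q$, which does not depend on $j$. Then
$$
\frac1q\sum_{\ell=1}^q\bar g_{j\ell}\le\int t\,b_j(t)\,w(dt)+7\varepsilon .
$$
This is (iii), with weight $1/q$ divided equally among the boxes of each kind in each layer. ∎

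*Proof of Corollary 1.* For $0<\lambda<1$, the guarantee follows from Theorem 1 and (3). For $\lambda=1$, every curve equals one and we use $t=1$. For $\lambda=0$, there is nothing to guarantee.

For the converse, let $\lambda<1$ and $0<\eta<1-\lambda$. Put $\gamma'=\Gamma(\lambda+\eta)$ and apply Theorem 2 to the single curve $b(t)=\min\{1,\gamma'/t\}$, with $b(0)=1$. Its integral is $\lambda+\eta$, so every box has $\lambda_i\ge\lambda$. Since $tb(t)\le\gamma'$, every online strategy satisfies
$$
\sum_iv_i\,\mathbb P(A_i=1\mid Z_i=1)\le\Gamma(\lambda+\eta)+\eta. \tag{A.5}
$$
The right side tends to $\Gamma(\lambda)$ as $\eta\to0$. ∎

### A.4 Stronger benchmarks

*Proof of Proposition 1.* Use the layered instance with $Q=1$ and $q\ge\max\{2,7/\eta\}$. Declare $T$ feasible if its members can be given *dates* in $\{1,\dots,q\}$ such that:

- at most $2m/q$ members of any group share a date;
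- each member's date is at least that of every member in a group it points to.

This family is downward closed.

*Random order.* Represent the order by independent uniform arrival times $U_i$, which a strategy can generate as order statistics. Give box $i$ date $\lceil qU_i\rceil$. Select an active box unless a previously selected box points to its group, or its group already has $2m/q$ selections at the current date. These dates certify feasibility.

The first obstruction has probability at most $\varepsilon$, by (A.2). The number of other active boxes with the same group and date has mean and variance at most $m/q$. The second obstruction therefore has probability at most $q/m\le\varepsilon$. Every selection probability is at least $1-2\varepsilon$.

*Layer order.* Fix an online strategy and define heights recursively. The *release date* of a selected box is the greatest height it points to. Let $H(G)$ be the smallest integer $y\ge0$ such that the selected boxes of $G$ can be given dates in $\{1,\dots,y\}$, no earlier than their release dates and with at most $2m/q$ per date. This depends only on selections up to the layer of $G$.

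Take any valid dating of the final set. Induction on layers shows that $H(G)$ is at most the largest date it uses in $G$, taken as zero if $G$ has no selections. Hence all heights are at most $q$.

In the dating that defines $H(G)$, a regular selected box of layer $\ell$ has a date in $[y_{\ell-1},y_\ell]$. Each group thus contains at most $(y_\ell-y_{\ell-1}+1)2m/q$ such boxes. By Lemma A.2, the average selection probability in layer $\ell$ is at most
$$
2\varepsilon\,\mathbb E[y_\ell-y_{\ell-1}+1]+3\varepsilon .
$$
Averaging over the $q$ layers and using $y_q\le q$ gives at most $7\varepsilon\le\eta$. ∎

## B Proofs for Section 4

### B.1 The magician with general needs

Let $E_i$ be the set of possible requests of box $i$. Fix the cutoff $t$. Initially the entries of the file are independent. Entry $i$ holds $e\in E_i$ with probability $tx_e$ and is otherwise blank. Whenever a request is written into the file, it receives a new ticket uniform on $[0,t]$.

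When box $i$ arrives, run the lottery on the other entries. Let $E_i^+$ be the set of requests in $E_i$ that fit with its winners, and put
$$
\alpha=\sum_{e\in E_i^+}x_e,\qquad\beta=\sum_{e\in E_i\setminus E_i^+}x_e .
$$
Call entry $i$ *replaceable* if it is blank or holds a request in $E_i^+$. If it is not replaceable, grant nothing and leave the file unchanged. If it is replaceable, erase it, put $\theta=t/(1-t\beta)$, and proceed as follows.

1. If the applicant makes a request in $E_i^+$, then with probability $\min\{1,\theta\}$ grant it and write it into the file.
2. If she makes no request in $E_i^+$ and $\theta>1$, write a simulated request, choosing $e\in E_i^+$ with probability $(\theta-1)x_e/(1-\alpha)$.

In all remaining cases the entry stays blank. With one request per box, this is the magician of Definition 2.

**Lemma B.1.** *In every fixed order, the granted set is feasible. Conditional on being made, request $e\in E_i$ is granted with probability*
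$$
g_e(t)=\mathbb E\big[\mathbf 1\{e\in E_i^+\}\min\{t,1-t\beta\}\big], \tag{B.1}
$$
*where the expectation is under the initial distribution of the file.*

*Proof.* Suppose the file has its initial distribution, and condition on the other entries. Entry $i$ is replaceable with probability $1-t\beta$. If this probability is zero, nothing changes. Otherwise, conditional on being replaceable, the entry holds $e\in E_i^+$ with probability $\theta x_e$. In particular $\theta\alpha\le1$. Hence $\theta>1$ implies $\alpha<1$ and $(\theta-1)\alpha/(1-\alpha)\le1$, so step 2 is well defined.

After replacement, the entry holds $e\in E_i^+$ with probability
$$
x_e\min\{1,\theta\}+(\theta-1)_+x_e=\theta x_e,
$$
with a uniform ticket. The distribution of the file is therefore preserved at every arrival. Given the other entries, a request $e\in E_i^+$ is granted with probability $(1-t\beta)\min\{1,\theta\}$. This gives (B.1).

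Finally, apply Lemma A.1 to requests. Moving between replaceable entries leaves the winners from all other boxes unchanged, and a newly written request wins. Every granted request thus remains a winner, so the granted set is feasible. ∎

### B.2 Neutrality and welfare

*Proof of Theorem 3.* Expression (B.1) is a finite sum over the requests in the file and their relative order. Each term is continuous in $t$. The maximum in (4) therefore exists, by weak compactness of the distributions on $[0,1]$.

The treated requests form a subset of the granted ones, so $M_h$ is feasible. The decision on an applicant uses her covariates only through her request. By Lemma B.1 and the final randomization, she is treated with probability exactly $\gamma(h)$ when eligible, in every order.

(i) With one request per box, $\beta=0$ whenever $e\in E_i^+$. Hence $g_e(t)=ta_e(t)$, and Corollary 1 applies.

(ii) The case $\lambda=0$ is trivial. If $\lambda=1$, every request always fits and $t=1$ gives level one. Suppose $0<\lambda<1$.

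Because $\beta\le p$, formula (B.1) gives $g_e(t)=ta_e(t)$ for $t\le1/(1+p)$. Draw $t$ from $w_\lambda$ and use the cutoff $t/(1+p)$. Monotonicity of $a_e$ and (3) give the first bound.

Next, $\min\{t,1-t\beta\}\ge t(1-\beta)$, so
$$
g_e(t)\ge t\Big[a_e(t)-\sum_{e'\in E_i}x_{e'}\{1-a_{e'}(t)\}\Big]. \tag{B.2}
$$
The bracket is at most one, and its integral over $[0,1]$ is at least $\lambda'=\lambda-p(1-\lambda)$. If $\lambda'>0$, applying (3) with $w_{\lambda'}$ gives the second bound. Otherwise that bound is zero.

(iii) By (A.5) and continuity of $\Gamma$, there is an instance with all $\lambda_i\ge\lambda$ and an order along which every online strategy has $\sum_iv_i\mathbb P(A_i=1\mid Z_i=1)\le\Gamma(\lambda)+\eta$. Give each box its own environment and need, and let $\mathcal K$ consist of the indicator vectors of feasible sets. Put $X_i=Z_i$, $Y_i(0)=0$, and $Y_i(1)=\zeta v_iZ_i/x_i$, where $\zeta>0$ is small enough to keep outcomes in $[0,1]$.

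The rule $h_s(x)=x$ has $\lambda(h)\ge\lambda$ and $J(h)=\zeta$. For any feasible online assignment, the decisions $A_iZ_i$ form an online strategy. Its welfare is $\zeta\sum_iv_i\mathbb P(A_i=1\mid Z_i=1)$, which proves the claim. ∎

*Proof of (6).* Let $\varepsilon=\sqrt{8\log(2Lk)/k}$. We may assume $\varepsilon<1$. Note that $\varepsilon k\ge2$, and use the cutoff $t=1-\varepsilon$.

Consider a resource of capacity $k'\ge k$. The total demand for it in the other entries is a sum of independent variables in $[0,1]$, with mean at most $(1-\varepsilon)k'$. By Bernstein's inequality, it exceeds $k'-1$ with probability at most
$$
\exp\{-(\varepsilon k'-1)^2/(2k')\}\le\exp(-\varepsilon^2k/8)=\frac1{2Lk}.
$$
A union bound over the resources used by $e$ gives $a_e(t)\ge1-1/(2k)$ for every request. By (B.2), $g_e(t)\ge(1-\varepsilon)(1-1/k)$. ∎

## C Proof for Section 5

*Proof of Corollary 2.* Conditional on the data, $\hat h$ is fixed. Theorem 3 gives feasibility and neutrality, and welfare is $\gamma(\hat h)J(\hat h)$.

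Each summand of $\hat\mu_s(h)$ has mean $\mu_s(h)$ and absolute value at most $1/\underline\pi$. Put $u=\underline\pi^{-1}\sqrt{2\log(2S|\mathcal H|/\delta)/N}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat J(h)-J(h)|\le nu$ for all $h\in\mathcal H$. On this event, since $0\le\gamma\le1$, every $h\in\mathcal H$ satisfies
$$
\gamma(\hat h)J(\hat h)\ge\gamma(\hat h)\hat J(\hat h)-nu\ge\gamma(h)\hat J(h)-nu\ge\gamma(h)J(h)-2nu .
$$
The last assertion follows from Theorem 3(i), because the empty rule allows both maxima to be restricted to rules with $J(h)\ge0$. ∎
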